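\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,algorithm,algpseudocode,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{Using Rolle's Theorem in Analyzing a Negative Curvature Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The negative curvature method of Goldfarb, Mu, Wright and Zhou minimizes a function under equality constraints by taking tangent steps and projecting them onto the feasible set. Their main theorem says that the generalized gradient and the negative curvature at the iterates both tend to zero. We give a short proof that uses only the Lagrange multiplier rule, Rolle's theorem and Taylor's theorem. All of the geometry is reduced to one inequality for one linear combination of the constraints. The proof covers unbounded feasible sets and every choice of the parameters of the method. We also show by example that the conditions left implicit in the original statement cannot be omitted.
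\end{abstract}

\section{Introduction}

The subject of this paper is the computation of second-order critical points of smooth equality-constrained programs. Such points are of interest because in some nonconvex problems, for instance orthogonal tensor decomposition \cite{GHJY}, they are already global solutions.

Without constraints, they can be found by searching along a curve that combines the negative gradient with a direction of negative curvature \cite{McC,MS,Gol}. Goldfarb, Mu, Wright and Zhou \cite{GMWZ} carried this method over to equality constraints by projecting the curve onto the feasible set, and proved its convergence \cite[Theorem 3]{GMWZ}. Most of their proof is spent on showing that the objective at a projected point agrees with a quadratic model up to a uniform cubic error. For this they import a bound on the projection error from Ge et al.\ \cite{GHJY}, which rests on further lemmas about chords and nearby tangent spaces. They then derive a Lipschitz bound for the tangent projector by perturbing inverse Gram matrices.

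Riemannian optimization offers another route to the cubic estimate. Projection is a second-order retraction \cite{AM} (see \cite{CHH} for a recent expansion of it), and second-order retractions on compact manifolds satisfy such an estimate; see \cite[Lemma 9]{BAC} and \cite[Lemma 2.17 and Proposition 3.1]{ZZ}. This route differentiates the projection, which in general has one derivative fewer than the constraints, and it draws its uniform constants from compactness. It therefore does not give the theorem of \cite{GMWZ} in full.

Our approach is to \emph{combine the constraints into a single function, with the multipliers of the projection problem as weights}. Along the segment from the old point to the new one, the gradient of this function stays close to the projection error. At the old point this gradient is orthogonal to all tangent vectors, and by Rolle's theorem it is somewhere orthogonal to the segment. The resulting inequality replaces both the lemmas of \cite{GHJY} and the perturbation analysis of \cite{GMWZ}, and it requires neither uniqueness nor smoothness of the projection. We also treat the two kinds of iteration together, so that no separate first-order estimate is needed.

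We keep from \cite{GMWZ} the expansion of the Lagrangian with fixed multipliers, the use of the fact that the projection error is a normal vector, and the standard plan of bounding the step sizes from below. The near-orthogonality of normals and chords goes back at least to Federer \cite{Fed} and is also used in \cite{GHJY}. A cubic bound on the tangential part of the projection error was noted, in local coordinates, by Manton \cite{Man}. What we contribute is the short derivation, together with an example that clarifies the hypotheses.

\paragraph{Organization.} Section \ref{sec:prelim} fixes notation. Section \ref{sec:main} states the cubic estimate, deduces the convergence theorem from it, and discusses the hypotheses. The estimate is proved in Section \ref{sub:proof}. The example, which the proof does not use, is in Section \ref{sub:example}.

\section{Preliminaries}\label{sec:prelim}

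Consider the problem
\begin{equation}\label{eq:problem}
\text{minimize}\quad f(x)\qquad\text{subject to}\quad c_i(x)=0,\quad i=1,\dots,m,
\end{equation}
where $f$ and the $c_i$ are twice continuously differentiable on $\R^n$. We write $\Omega$ for the feasible set, $\nabla c(x)$ for the $n\times m$ matrix with columns $\nabla c_i(x)$, and $\cL(x,\lambda)=f(x)-\lambda^\top c(x)$ for the Lagrangian. Norms are Euclidean for vectors and spectral for matrices.

\begin{definition}[Subspaces and Projections]
For $x\in\Omega$, the normal subspace $\cN(x)$ is the range of $\nabla c(x)$, the tangent subspace is $\cT(x)=\cN(x)^\perp$, and $\cP_x$ is the orthogonal projector onto $\cT(x)$. For $z\in\R^n$, $\Pi_\Omega(z)$ stands for any point of the closed set $\Omega$ nearest to $z$.
\end{definition}

The one result from optimization theory that we need is classical.

\begin{theorem}[Lagrange Multiplier Rule \cite{NW}]\label{thm:lagrange}
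If $y$ minimizes a continuously differentiable function $q$ over $\Omega$ and $\nabla c(y)$ has full column rank, then $\nabla q(y)=\nabla c(y)\mu$ for some $\mu\in\R^m$.
\end{theorem}

\section{Convergence under Equality Constraints}\label{sec:main}

In this section, we recall the quadratic model and the method of \cite{GMWZ}, and then prove convergence.

\subsection{Quadratic model}

\begin{definition}[Generalized Gradient and Hessian \cite{GHJY,GMWZ}]
For $x\in\Omega$, let $\lambda^\star(x)$ minimize $\|\nabla_x\cL(x,\lambda)\|$ over $\lambda$, and set
\[
\cG(x)=\nabla_x\cL(x,\lambda^\star(x)),\qquad
W(x)=\nabla^2_{xx}\cL(x,\lambda^\star(x)),\qquad
\cH(x)=\cP_xW(x)\cP_x .
\]
The point $x$ is second-order critical if $\cG(x)=0$ and $\cH(x)\succeq0$.
\end{definition}

\begin{assumption}\label{ass}
\mbox{}
\begin{description}
\item[(a)] $\nabla^2f$, $\nabla c_i$ and $\nabla^2c_i$ are Lipschitz, with a common constant, on each segment with endpoints in $\Omega$.
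\item[(b)] $\nabla f$, $\nabla^2f$ and $\nabla^2c_i$ are bounded on $\Omega$.
\item[(c)] There is $\sigma_0>0$ such that $\|\nabla c(x)\mu\|\ge\sigma_0\|\mu\|$ for all $x\in\Omega$ and $\mu\in\R^m$.
\end{description}
\end{assumption}

Each of these conditions is used in \cite{GMWZ}; see Section \ref{sub:discussion}. Below, $O(s)$ denotes a quantity of norm at most $Cs$, where $C$ depends only on $m$ and the constants in Assumption \ref{ass}. In particular, $s$ need not be small.

By the choice of $\lambda^\star$, the sum $\nabla f=\cG+\nabla c\,\lambda^\star$ splits $\nabla f$ into its tangent and normal parts. Hence $\|\cG\|$ and $\sigma_0\|\lambda^\star\|$ are at most $\|\nabla f\|$, and
\begin{equation}\label{eq:bounded}
\cG,\ \lambda^\star,\ W \text{ and } \cH \text{ are } O(1) \text{ on } \Omega .
\end{equation}
The cubic estimate reads as follows.

\begin{lemma}\label{lem:key}
Under Assumption \ref{ass}, for all $x\in\Omega$ and $\delta\in\cT(x)$,
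\[
f(\Pi_\Omega(x+\delta))-f(x)=\cG(x)^\top\delta+\tfrac12\,\delta^\top\cH(x)\delta+O(\|\delta\|^3).
\]
\end{lemma}

Its proof is given in Section \ref{sub:proof}.

\subsection{Curvilinear search}

Algorithm \ref{alg} is the method of \cite{GMWZ}. We have merged its two branches by setting $\lambda_k=0$ and $d_k=0$ on pure gradient iterations, which does not change the iterates. The search curve and the reference decrease are
\[
x_k(t)=\Pi_\Omega(x_k-t\cG_k+t^\alpha d_k),\qquad
\Delta_k(t)=t\|\cG_k\|^2+\tfrac12t^{2\alpha}|\lambda_k|^3 .
\]

\begin{algorithm}[ht]
\caption{Negative Curvature Method of \cite{GMWZ}}\label{alg}
\begin{algorithmic}[1]
\Require $\sigma,\rho\in(0,1)$; $\alpha,\epsilon,\bar t>0$; $x_0\in\Omega$
\For{$k=0,1,\dots$}
\State $\cG_k\gets\cG(x_k)$, \ $\lambda_k\gets0$, \ $d_k\gets0$
\If{$\|\cG_k\|<\epsilon$}
\State $\lambda_k^{\min}\gets$ the smallest eigenvalue of $\cH(x_k)$
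\State $v_k\gets$ a corresponding unit eigenvector with $\cG_k^\top v_k\le0$
\State $\lambda_k\gets\min\{\lambda_k^{\min},0\}$, \ $d_k\gets|\lambda_k|v_k$
\EndIf
\State $t_k\gets$ the first $t$ among $\bar t,\rho\bar t,\rho^2\bar t,\dots$ with $f(x_k(t))-f(x_k)\le-\sigma\Delta_k(t)$
\State $x_{k+1}\gets x_k(t_k)$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[{\cite[Theorem 3]{GMWZ}}]\label{thm:main}
Under Assumption \ref{ass}, every line search in Algorithm \ref{alg} terminates. If the values $f(x_k)$ are bounded below, then $\cG_k\to0$ and $\lambda_k\to0$.
\end{theorem}

\begin{remark}
It follows that $\|\cG_k\|<\epsilon$ for all large $k$, so our convention for $\lambda_k$ affects only finitely many terms. Since $\cG$ and $\cH$ are continuous on $\Omega$, all cluster points of the iterates are second-order critical.
\end{remark}

The theorem follows from a lower bound on the step sizes.

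\begin{lemma}\label{lem:step}
There is $\tau>0$, independent of $k$, such that $f(x_k(t))-f(x_k)\le-\sigma\Delta_k(t)$ for $0<t\le\tau$.
\end{lemma}

\begin{proof}
Write $\cH=\cH(x_k)$, drop the index $k$, and let $0<t\le1$. In every iteration,
\[
\lambda\le0,\qquad \cH d=\lambda d,\qquad \|d\|=|\lambda|,\qquad \cG^\top d\le0 .
\]
The vector $d$ is zero or lies in the range of $\cH$, so $\delta=-t\cG+t^\alpha d$ is tangent. Expanding the model gives
\[
\cG^\top\delta+\tfrac12\delta^\top\cH\delta
=-\Delta(t)+t^\alpha(1-t\lambda)\,\cG^\top d+\tfrac12t^2\cG^\top\cH\cG .
\]
The second term on the right is nonpositive, and the third is at most $\frac12t\|\cH\|\Delta(t)$. Moreover,
\[
\|\delta\|^3\le4t^3\|\cG\|^3+4t^{3\alpha}|\lambda|^3\le(4t\|\cG\|+8t^\alpha)\,\Delta(t).
\]
By Lemma \ref{lem:key} and \eqref{eq:bounded}, there is therefore a constant $C$, independent of $k$ and $t$, with
\[
f(x(t))-f(x)\le-\bigl(1-C(t+t^\alpha)\bigr)\Delta(t).
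\]
Choose $\tau\in(0,1]$ so that $C(\tau+\tau^\alpha)\le1-\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:step}, each line search stops with $t_k\ge\beta:=\min\{\bar t,\rho\tau\}$. Summing the accepted decreases yields
\[
\sigma\sum_{k\ge0}\Bigl(\beta\|\cG_k\|^2+\tfrac12\beta^{2\alpha}|\lambda_k|^3\Bigr)\le f(x_0)-\inf_kf(x_k)<\infty ,
\]
so the terms of the series tend to zero.
\end{proof}

\subsection{Discussion: the hypotheses}\label{sub:discussion}

Assumption 2 of \cite{GMWZ} also asks for a bound on $\nabla c_i$ and a Lipschitz constant for $\nabla f$, neither of which we use. In the other direction, we have spelled out three conditions that are implicit there. The theorem is false without any one of them.

First, the proof in \cite{GMWZ} invokes $\lim_kf(x_k)>-\infty$. A nonconstant linear function on a line shows that this is needed.

Second, $d_k$ is oriented there by the factor $\mathrm{sign}(-v_k^\top\cG_k)$, in which $\mathrm{sign}(0)$ must mean $\pm1$. Otherwise the method would never leave an exact saddle point.

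Third, the Lipschitz conditions are stated there ``over $\Omega$'', but the proof of \cite[Lemma 1]{GMWZ} applies them at the intermediate points $x+s(y-x)$ between feasible points $x$ and $y$. This is Assumption \ref{ass}(a). Section \ref{sub:example} shows that conditions on pairs of feasible points alone do not suffice.

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:key}}\label{sub:proof}

\begin{proof}
Let $y=\Pi_\Omega(x+\delta)$, let $h=y-x$ be the chord, and let $\xi=h-\delta$ be the projection error. The quantities $\cG$, $W$ and $\cH$ are evaluated at $x$. Since $y$ is at least as close to $x+\delta$ as $x$ is, we have $\|\xi\|\le\|\delta\|$ and $\|h\|\le2\|\delta\|$.

Theorem \ref{thm:lagrange}, applied to $q(z)=\frac12\|z-x-\delta\|^2$, gives $\xi=\nabla c(y)\mu$, and $\|\mu\|\le\|\xi\|/\sigma_0$ by Assumption \ref{ass}(c). Put $\varphi=\mu^\top c$. Then $\nabla\varphi(y)=\xi$, so by Assumption \ref{ass}(a),
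\[
\xi=\nabla\varphi(z)+O(\|\xi\|\,\|\delta\|)\qquad\text{for every }z\in[x,y].
\]
At $z=x$, the vector $\nabla\varphi(z)$ is normal, hence orthogonal to $\delta$ and to $\cG$. Since $\varphi(x)=\varphi(y)=0$, Rolle's theorem provides $z\in[x,y]$ at which it is orthogonal to $h$. Thus
\begin{equation}\label{eq:orth}
u^\top\xi=O(\|u\|\,\|\xi\|\,\|\delta\|)\qquad\text{for }u\in\{\delta,\ \cG,\ h\}.
\end{equation}
In particular $\|\xi\|^2=h^\top\xi-\delta^\top\xi=O(\|\xi\|\,\|\delta\|^2)$. This, followed by \eqref{eq:orth} with $u=\cG=O(1)$, gives
\begin{equation}\label{eq:xi}
\xi=O(\|\delta\|^2),\qquad \cG^\top\xi=O(\|\delta\|^3).
\end{equation}

The function $\cL(\cdot,\lambda^\star(x))$ agrees with $f$ at $x$ and $y$. Its Hessian has Lipschitz constant $O(1)$ on $[x,y]$, by Assumption \ref{ass}(a) and \eqref{eq:bounded}. Taylor's theorem and $h=\delta+\xi$ now give
\begin{align*}
f(y)-f(x)&=\cG^\top h+\tfrac12h^\top Wh+O(\|h\|^3)\\
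&=\cG^\top\delta+\tfrac12\delta^\top W\delta+\Bigl[\cG^\top\xi+\tfrac12(h+\delta)^\top W\xi\Bigr]+O(\|\delta\|^3).
\end{align*}
The bracket is $O(\|\delta\|^3)$ by \eqref{eq:xi} and \eqref{eq:bounded}, and $\delta^\top W\delta=\delta^\top\cH\delta$ because $\delta$ is tangent.
\end{proof}

This completes the proof of Theorem \ref{thm:main}.

\subsection{Lipschitz conditions on the feasible set alone}\label{sub:example}

The following example serves only to justify our reading of the hypotheses of \cite{GMWZ}. Its feasible set has two sheets that approach each other at infinity. The second sheet intercepts the projections and forces ever shorter steps along the first.

\begin{proposition}
There are $C^\infty$ functions $f\ge0$, $c_1$, $c_2$ on $\R^4$ whose gradients and Hessians, restricted to $\Omega$, are bounded and Lipschitz, for which Assumption \ref{ass}(c) holds, and for which some run of Algorithm \ref{alg} keeps $\|\cG_k\|$ and $|\lambda_k|$ bounded away from zero.
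\end{proposition}

\begin{proof}
Let $\eta>0$ be small. In this proof, the constants in $O(\cdot)$ do not depend on $\eta$ or $k$.

\emph{The problem.} In coordinates $(p,q,z,w)$, put
\begin{gather*}
r=p\cos z+q\sin z,\qquad s=p\sin z-q\cos z,\qquad N=\sqrt{1+p^2+q^2},\\
a=s/N,\qquad F=e^{-(p^2+q^2)/2},\qquad g=\eta/(1+e^z).
\end{gather*}
Each derivative of $a$ and of $F$ is bounded, and each derivative of $g$ is $O(g)$. Choose a smooth $\chi:\R\to[0,1]$ equal to $0$ near $0$ and to $1$ near $1$. By cutting off local logarithms, choose a $C^\infty$ map $u:\mathbb C\to\mathbb C$ such that $\psi(\zeta)=\zeta(\zeta-1)e^{u(\zeta)}$ equals $\zeta$ near $0$ and $\zeta-1$ near $1$. Define
\[
f=F+\chi(a/g),\qquad c_1+\mathrm{i}c_2=g\,\psi\bigl((a+\mathrm{i}w)/g\bigr).
\]
Then $\Omega$ is the disjoint union of the helicoid $M_0=\{a=0,\ w=0\}$ and the closed set $M_1=\{a=g,\ w=0\}$. The triple $(f,c_1,c_2)$ equals $(F,a,w)$ near $M_0$ and $(F+1,a-g,w)$ near $M_1$. In particular, $f\le1$ on $M_0$ and $f>1$ on $M_1$.

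On $\Omega$, the gradients and Hessians are thus those of $F$, $a$ and $w$, apart from the derivatives of $g$ on $M_1$. For $x\in M_1$ and $x'\in M_0$ we have $g(x)=a(x)-a(x')=O(\|x-x'\|)$. Hence they are all bounded and Lipschitz on $\Omega$. For fixed $z$, the pair $(r,s)$ is an orthonormal coordinate system in the $(p,q)$-plane. Differentiating $a$ in the $s$-direction, and in $z$ with $p,q$ fixed, gives
\[
\|\nabla a\|^2\ge\frac{(1-a^2)^2+r^2}{N^2}\ge(1-a^2)^3,
\]
because $1-a^2=(1+r^2)/N^2$. On $\Omega$ we have $0\le a\le\eta$, $\|\nabla g\|\le\eta$ and $\nabla c_1\perp\nabla c_2$, so Assumption \ref{ass}(c) holds. The auxiliary problem with data $(F,a,w)$ has feasible set $M_0$ and satisfies all of Assumption \ref{ass}.

\emph{The run.} The points of $M_0$ are $(r\cos z,r\sin z,z,0)$, with orthogonal tangent vectors
\[
E_r=(\cos z,\sin z,0,0),\qquad E_z=(-r\sin z,r\cos z,1,0).
\]
There $\nabla F=-rFE_r$ is tangent, so $\lambda^\star=0$, $\cG=-rFE_r$ and $\cH=\cP_x\nabla^2F\,\cP_x$. The vectors $E_r$ and $E_z$ are eigenvectors of $\cH$, with eigenvalues $(r^2-1)F$ and $-r^2F/(1+r^2)$. On the strip $S=\{x\in M_0:|r-1|\le0.1\}$ the latter is the smallest eigenvalue, it and $\|\cG\|$ are bounded away from zero, and $\|\cG\|<1$.

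Take $\alpha=\frac12$, $\epsilon=\bar t=1$ and $x_0=(1,0,0,0)$. On $S$, take $v_k=E_z/\|E_z\|$, which is allowed since $\cG\perp E_z$. It suffices to show that the iterates remain in $S$.

Suppose $x_0,\dots,x_k\in S$, and write $r_j,z_j$ for their coordinates. For small $t$, all points of $\Omega$ nearest to the trial point lie in $M_0$, so the line search terminates by Lemma \ref{lem:step} for the auxiliary problem. The accepted step has the form $\delta=b'E_r+bE_z$ with $0<b\le1$ and $0<b'=O(b^2)$. At $x_k+\delta$ we have $N=O(1)$, $z=z_k+b$, and
\begin{align*}
r&=(r_k+b')\cos b+r_kb\sin b=r_k+O(b^2),\\
s&=(r_k+b')\sin b-r_kb\cos b\ge r_kb^3/6 .
\end{align*}
Since $f$ does not increase, $x_{k+1}\in M_0$. This forces $a\le g$ at $x_k+\delta$, for otherwise the segment from $x_k+\delta$ to $x_{k+1}$ would meet $M_1$ at a nearer feasible point. Hence $b=O(\eta^{1/3}e^{-z_k/3})$.

By \eqref{eq:xi} for the auxiliary problem, $x_{k+1}=x_k+\delta+O(b^2)$. For small $\eta$ it follows that $b/2\le z_{k+1}-z_k\le1$, and so
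\[
|r_{k+1}-r_k|=O(b^2)=O\bigl(\eta^{1/3}e^{-z_k/3}(z_{k+1}-z_k)\bigr)=O\bigl(\eta^{1/3}(e^{-z_k/3}-e^{-z_{k+1}/3})\bigr).
\]
The same bound holds for the earlier steps, and the sum telescopes to $|r_{k+1}-1|=O(\eta^{1/3})$. Thus $x_{k+1}\in S$, provided $\eta$ is below a threshold independent of $k$.
\end{proof}

\end{document}
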